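# Learning group environments without choosing the actions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study an agent in a finite group environment that has no control over the actions taken and senses only whether it is in its start state. Its task is to predict this observation. The number k ≥ 2 of actions is fixed, and the agent knows a bound n on the number of states.

We show that the optimal number of mistakes and the VC dimension are both Θ(log² n). Under the Exponential Time Hypothesis, finding a group of order at most n that agrees with given observations cannot be done in time n^{o(log n)}, even for 2-groups. Prediction is nevertheless much easier. For solvable groups we give a deterministic predictor whose number of mistakes is polynomial in n, and whose running time is polynomial in n and the length of the action sequences. For arbitrary finite groups the dependence on n is n^{O(log log n)}.

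*Key words:* learning theory, mistake bounds, word problem, finite groups

## 1 Introduction

Suppose that a robot is steered through an unknown environment by someone else, and that its only sensor reports whether it is back where it started. Can it learn to anticipate these reports?

If the environment is an arbitrary automaton with n states, the VC dimension of the task is of order n log n [12], and prediction in polynomial time is cryptographically hard [14]. Bartók, Szepesvári and Zilles [2] introduced *group environments*, in which the states are the elements of a group and the actions are generators. Their agents choose their own experiments, and computation is free. They prove that such agents can do without state names: when the actions have finite order, recognizing the start state suffices, at a polynomial cost [2, Lemma 15].

We ask what group structure is worth to an agent that has only this binary observation and *cannot* choose its actions. (With state names it could simply fill in the transition table.) Imposed actions may be uninformative for a long time, so we count wrong predictions rather than steps. For a fixed number k ≥ 2 of actions and groups of order at most n, we obtain three results.

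First, the optimal number of mistakes is Θ(log² n), as is the VC dimension (Theorem 3). The upper bound follows from Lubotzky's count of finite groups [20]. The lower bound does not follow from counting. For example, a group of order n^{O(1)} can have n^{Ω(log n)} normal subgroups, yet its quotients can always be learned with O(log n) mistakes.

Second, the obvious way to learn is too slow. Under the Exponential Time Hypothesis (ETH), no algorithm with running time n^{o(log n)} decides whether some group of order at most n agrees with a sample (Theorem 4).

Third, and this is our main result, the agent does not have to find such a group. Solvable groups can be predicted in polynomial time with n^{O(1)} mistakes. For all finite groups, time and mistakes depend on n as n^{O(log log n)} (Theorem 13). The predictor guesses a coarse description of the group, which takes O(log n) bits in the solvable case. It learns the rest as a subgroup of a much larger nilpotent group in which computation is easy.

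The nearest earlier work is that of Helmbold, Sloan and Warmuth [10], who solve the on-line word problem for Abelian groups by learning integer lattices. In that case their bounds are better than ours, and they allow k to grow. The last step of our predictor is their closure algorithm; our contribution is a way to make it applicable to non-Abelian targets. We know of no earlier polynomial-time predictor for solvable groups.

Other related work concerns different tasks. Rivest and Schapire [22] learn permutation automata by experiment, Zumbrägel, Maze and Rosenthal [24] query multiplication tables, and Li [16] learns an unknown element of a known group. Groups that map onto all small quotients of a free group are studied in [3], without algorithms.

Section 2 collects the facts we use, and Section 3 defines the model. Section 4 proves the first two results. Sections 5 and 6 construct the predictor.

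## 2 Preliminaries

Fix a set A of k ≥ 2 actions, and let F be the free group on A. Implied constants may depend on k. Logarithms are binary and ℓ = log n. We assume that n is large.

A finite group environment is a quotient G = F/N. We write 𝒢ₙ for the set of such quotients of order at most n, and 𝒮ₙ for the solvable ones. Action sequences are *positive* words, that is, elements of A\*. We use x^g = g⁻¹xg and [x,y] = x⁻¹y⁻¹xy.

A *module* is a finite right ℤF-module. If Λ is a quotient ring of ℤF, a Λ-module is a module annihilated by the kernel of ℤF → Λ. A finite Λ is spanned additively by a set of at most 1 + log|Λ| positive words that includes the empty word. To find such a set T, start with T = {1} and repeatedly add a word ga (g ∈ T, a ∈ A) that is outside the current span. Each addition at least doubles the span. Subgroups of finite index in F are given by coset tables.

We use the following known facts.

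**(F1)** |𝒢ₙ| = n^{O(log n)} [20].

**(F2)** Let I be the augmentation ideal of 𝔽₂F and D_i = {g ∈ F : g − 1 ∈ I^i}. Then [D_i, D_j] ≤ D_{i+j}, and squares of elements of D_i lie in D_{2i}. The space D_i/D_{i+1} has dimension Θ(k^i/i), and so does its subspace spanned by the commutators of length i in the letters [15,21]. In particular, log|F : D_{i+1}| = O(k^i/i).

**(F3)** Let R be normal in a free group of rank f. Suppose that the quotient is finite and has a subnormal series with r factors, each cyclic or simple. Then for every e ≥ 1, the module R/[R,R]R^e has a generating set of size f + O(r²). This follows by stacking presentations of the factors, since finite simple groups have profinite presentations of bounded size [8].

**(F4)** Let X ≤ GL(W) be a primitive irreducible group over 𝔽_p, and let Z be a maximal Abelian normal subgroup. Then Z spans a field K in End W. Put d = dim_K W. The generalized Fitting subgroup of C_X(Z) is generated by Z, a nilpotent subgroup E ⊴ X of order at most d⁴, and at most log d components. Let L be the product of these components modulo its centre. Then Z is the kernel of the joint conjugation action of X on K, E and L. These are standard consequences of Clifford's theorem and Hall's theorem on groups of symplectic type [1]. Moreover, X has at most |W|¹⁰ conjugacy classes [17].

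**(F5)** A solvable group of order at most n has derived length O(log ℓ) [7].

**(F6)** The following tasks have deterministic polynomial-time algorithms:

- linear algebra over finite Abelian groups;
- finding the composition factors of a module over 𝔽_p, with p in unary [23];
- testing isomorphism of finite modules over a finite ring, and finding a smallest generating set [4];
- testing membership in a subgroup given by generators, when the ambient group has efficient arithmetic and a chain of efficiently recognizable subgroups of polynomial length and polynomial indices [6].

**(F7)** By the classification, there are at most two simple groups of each order, and their multiplication tables can be constructed in polynomial time. Each is generated by two elements, and its outer automorphism group has a subnormal series with O(1) cyclic factors.

## 3 A model of passive learning

We combine the binary observations of [2] with Littlestone's mistake-bound model [18].

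**Definition 1 (Predictor)** A predictor is given n and interacts with an unknown G = F/N in 𝒢ₙ. In each trial it receives a word w ∈ A\* and outputs a bit. It then sees the *label* of w, which is 1 if w ∈ N and 0 otherwise. A *mistake* is a trial in which the output differs from the label.

The steered robot is the special case in which the words are the successive prefixes of one action sequence. We call this the *walk protocol*. Our upper bounds hold for arbitrary words, and our lower bound on mistakes holds for walks.

**Definition 2 (Consistency)** A *sample* is a finite set of labelled words. A group is *consistent* with it if it assigns the same labels. A predictor is *proper* if it always holds the transition table of a member of 𝒢ₙ and predicts with that table.

A class *shatters* a set of words if every labelling of the set is consistent with some member of the class. The VC dimension is the largest size of a shattered set.

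## 4 An analysis of the passive model

### 4.1 The number of mistakes

We first disregard running time. The following theorem says that a 2-group of order n can store Θ(log² n) independent bits in the labels along a single fixed walk.

**Theorem 3** *The VC dimension and the optimal worst-case number of mistakes are Θ(log² n) for 𝒢ₙ, for 𝒮ₙ, and for the 2-groups in 𝒢ₙ. The bound on mistakes also holds in the walk protocol.*

**Proof** Predicting with the majority of the consistent groups makes at most log|𝒢ₙ| mistakes [18]. This number also bounds the VC dimension, so (F1) gives both upper bounds.

For the lower bounds, take a large integer s and put

m = k^s/s,  d = ⌊log_k m⌋,  j = s + d − 1.

Let E = F/D_{j+1} and M = D_s/D_{j+1}. Since 2s ≥ j + 1, the group M is elementary Abelian. By (F2) it is annihilated by I^d. Its subspace D_j/D_{j+1} is central in E and contains linearly independent commutators z₁, …, z_r of length j, where r = Ω(k^j/j) = Ω(m²).

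For a linear functional λ on M, let

K_λ = {x ∈ M : λ(xα) = 0 for all α ∈ 𝔽₂F}.

This is a normal subgroup of E. The algebra 𝔽₂F/I^d has dimension 1 + k + … + k^{d−1} ≤ m, so K_λ has codimension at most m in M. Hence

|E/K_λ| ≤ |F : D_s| · 2^m = 2^{O(m)}.

Since z_i is central, it lies in K_λ exactly when λ(z_i) = 0. These r bits can be prescribed freely.

It remains to arrange them along a walk. Put z₀ = 1, and let e be the least power of two exceeding j. Then g^e = 1 for all g ∈ E. Write z_{i−1}⁻¹z_i as a word of length 2^{O(j)} with exponent sum zero, and replace each inverse letter a⁻¹ by a^{e−1}. The resulting positive word has length divisible by e. Padding with blocks a^e gives words u₁, …, u_r of a common length T = 2^{O(j)}, which we take to be a power of two.

Let G_λ be the image of F in E/K_λ × ℤ/T under a ↦ (a,1). It is a 2-group of order 2^{O(m)}. In the walk u₁⋯u_r, the prefix of length iT has label 1 exactly when λ(z_i) = 0. All other nonempty prefixes have label 0.

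Thus r prefixes are shattered, and an adversary can contradict the predictor on each of them. Choosing s maximal subject to the order bound being at most n gives m = Θ(log n). □

### 4.2 Finding a consistent group

There are n^{O(log n)} candidate groups. The next theorem indicates that searching through them is essentially unavoidable.

**Theorem 4** *Assume ETH. No algorithm decides in time n^{o(log n)}, given n and a sample of total length at most n³, whether some member of 𝒢ₙ is consistent with the sample. This holds even for samples whose consistent groups are all 2-groups.*

**Proof** Under ETH, 3-colourability of graphs with v vertices cannot be decided in time 2^{o(v)} [11]. In the manner of Feige and Kilian [5], split the vertices into j = ⌈√v⌉ parts of size at most j. For large j, the pairs consisting of a part and a proper colouring of that part can be encoded by distinct elements of the field K of order 4^j.

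Let e₁, …, e_j be the standard basis of 𝔽₂^j. Define a subset Ω of Y = 𝔽₂^j ⊕ K ⊕ K to consist of:

- the zero vector;
- the vectors (e_i, x, x³), where x encodes a colouring of part i;
- the vectors (e_i + e_h, x + y, x³ + y³), where i ≠ h and x, y encode compatible colourings of parts i and h;
- all vectors whose first component has at least three ones.

*Claim.* Ω contains a subspace of dimension j if and only if the graph is 3-colourable.

*Proof of Claim.* A proper colouring with restrictions x_i gives vectors (e_i, x_i, x_i³) whose span lies in Ω.

Conversely, a subspace inside Ω projects injectively to 𝔽₂^j. If it has dimension j, it therefore contains a vector (e_i, x_i, x_i³) for every i. The identity x³ + y³ = (x + y)((x + y)² + xy) shows that a pair of distinct elements is determined by its sum and its sum of cubes. Since the sum of any two of our vectors lies in Ω, the colourings x_i are pairwise compatible. □ Claim.

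Choose s minimal with dim D_s/D_{s+1} ≥ 5j. The group E = F/D_{s+1} has order 2^{O(j)}, and it can be constructed inside 𝔽₂F/I^{s+1} in time 2^{O(j)}. Identify Y with a subgroup of the central subgroup D_s/D_{s+1}.

For each g ∈ E, choose a positive word w_g of length less than |E| that represents g, with w₁ empty. The sample has two parts:

- label 1 for the words w_g w_{g⁻¹} and w_g a w_{(ga)⁻¹}, where g ∈ E and a ∈ A;
- label 0 for the words w_g with g ∉ Ω.

Put n = |E|/2^j. Since n ≥ |E|^{4/5}, the sample has total length O(|E|²) ≤ n³.

The words labelled 1 force w_g a = w_{ga}. Hence the consistent groups are exactly the quotients of E by subgroups contained in Ω. By the claim, one of them has order at most n if and only if the graph is 3-colourable. Finally, n^{o(log n)} = 2^{o(v)}. □

**Corollary 5** *Under ETH, no deterministic proper predictor for 𝒮ₙ runs in polynomial time and makes n^{O(1)} mistakes.*

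**Proof** Feed such a predictor misclassified words from the sample until none remains or its bounds are exceeded. This decides the problem of Theorem 4 in polynomial time. □

## 5 Guessing the coarse structure of a group

Instead of the target itself, our predictor guesses the following data.

**Definition 6 (Frame)** A *frame* is a tuple (e, c, Λ, R), where

- e and c are integers with 2 ≤ e ≤ n and 1 ≤ c ≤ ℓ;
- Λ is a quotient ring of ℤF with log|Λ| ≤ 2ℓ²;
- R is a normal subgroup of F of index at most n².

The frame *fits* G if x^e = 1 for all x ∈ G, and the image P of R in G has a central series P = C₀ ≥ … ≥ C_c = 1 whose terms are normal in G and whose factors are Λ-modules under conjugation.

Using a frame will cost n^{O(1)}ℓ^{O(c)}. For polynomial time we therefore need few frames, and we need c = O(ℓ/log ℓ). A chief series can be longer than this by a factor of log ℓ.

### 5.1 Listing simple modules

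The following lemma is an algorithmic counterpart of counting arguments for irreducible linear groups, such as those in [13].

**Lemma 7** *Let S ⊴ F have index at most n, and let 2 ≤ v ≤ n. In time n^{O(1)}v^{O(log ℓ)} one can list v^{O(log ℓ)} modules of order v with the following property. If G ∈ 𝒢ₙ and S is the preimage of its solvable radical, then every simple G-module of order v is isomorphic to a listed module. If S = F, both occurrences of v^{O(log ℓ)} can be replaced by v^{O(1)}.*

**Proof** Let V be such a module for G = F/N. Write V = W₁ ⊕ … ⊕ W_m, where F permutes the nonzero summands and m is maximal. The stabilizer F₁ of W = W₁ has index m and rank at most km. It acts on W as a primitive group X, and V is induced from W.

Take Z, K, d, E and L from (F4), and put q = |K|, so that v = q^{dm}. Let R₁ be the preimage of Z in F₁. We recover V through five choices.

(1) *Choose F₁.* It is a point stabilizer for a k-tuple of permutations of m points. Since m ≤ log v ≤ ℓ, there are v^{O(log ℓ)} such tuples.

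If S = F, the permutation group is solvable. After relabelling, it lies in an iterated wreath product of affine groups, whose degrees m₁, m₂, … ≥ 2 (innermost first) have product m. An affine group of degree x has order 2^{O(x)}. The wreath product therefore has order 2^{O(m + m/m₁ + m/(m₁m₂) + …)} = 2^{O(m)}. There are at most m² ordered factorizations of m, so v^{O(1)} tuples suffice.

(2) *Choose K, E and the homomorphism F₁ → Aut K × Aut E.* Successive cyclic extensions produce all nilpotent groups of order at most d⁴ in time 2^{O(log³ 2d)}. Also |Aut K| ≤ log q and |Aut E| = 2^{O(log² 2d)}. Choosing the images of at most km generators thus gives v^{O(1)} possibilities in all.

(3) *Choose the centralizer of L in F₁.* The group L is a product of at most log d non-Abelian chief factors of F₁/N. Since (F₁ ∩ S)/N is solvable, each of them is F₁-isomorphic to a factor in a fixed chief series of F₁/(F₁ ∩ S), and has the same centralizer as that factor. This leaves at most (ℓ + 1)^{log d} choices, and only one if S = F. By (F4), choices (2) and (3) determine R₁.

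(4) *Choose the homomorphism χ : R₁ → Z ≤ K^×.* We first note that X/Z has a subnormal series with O(log² 2d) cyclic or simple factors. Indeed, X/C_X(Z) is cyclic, and the action on E contributes O(log² 2d) composition factors. What remains lies between Inn L and Aut L, where L has at most log d simple factors, so (F7) applies.

The map χ is F₁-equivariant. By (F3) it is determined by km + O(log⁴ 2d) values in K^×. Hence there are v^{O(1)} equivariant homomorphisms, and they can be listed by solving linear congruences modulo q − 1.

(5) *Choose W.* Let R₁ act on K through χ. This module embeds in W. By Frobenius reciprocity, W is a quotient of the module induced from it to F₁. The induced module has dimension at most nℓ, and its composition factors are simple X-modules. By (F4) they have at most v¹⁰ isomorphism types, which we compute by (F6). Inducing the correct one to F gives V.

The algorithm tries all choices and keeps the resulting modules of order v. It abandons a branch if |F₁ : R₁| > n or if a step offers more options than the bound proved for it. The branch leading to V is never abandoned. □

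We will also count sequences of listed modules.

> (∗) If at most v^a modules of each order v ≥ 2 are listed, then at most 3x^{a+2} sequences of listed modules have orders with product at most x.

Indeed, the sum of ∏|V_i|^{−a−2} over all sequences is at most ∑_{j≥0}(∑_{v≥2} v⁻²)^j < 3.

### 5.2 Shortening the series

To shorten a chief series we merge its small factors. The merged factors need not be guessed, because one small ring accommodates all of them.

**Lemma 8** *For some t = Θ(log ℓ), one can construct in polynomial time a quotient ring Λ₀ of ℤF with |Λ₀| ≤ n such that every module of order at most 2^t on which F acts as a solvable group is a Λ₀-module.*

**Proof** Let t ≤ log ℓ. Up to isomorphism there are 2^{O(t²)} = n^{o(1)} modules of order at most 2^t. Enumerate those with solvable action, and let Λ₀ be the image of ℤF in the product of their additive endomorphism rings. We must bound its size.

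Let 𝔞 be a proper ideal with h = log|ℤF/𝔞| finite, and let T be a spanning set as in Section 2. For g ∈ T and a ∈ A, choose elements of 𝔞 of the forms ga − α and ga⁻¹ − β, with α, β ∈ ℤT. Together with a basis of ℤT ∩ 𝔞, they generate a right ideal 𝔞′ ⊆ 𝔞.

The sum ℤT + 𝔞′ is a right ideal containing 1, so it equals ℤF. It follows that 𝔞′ = 𝔞. Thus 𝔞 has O(h) generators as a right ideal. If 𝔪 is the annihilator of a simple module V, then log|ℤF/𝔪| ≤ log²|V|. Since 𝔞/𝔞𝔪 is a module over ℤF/𝔪, we obtain

log|ℤF/𝔞𝔪| ≤ h + O(h) log²|V| ≤ h · |V|^{O(1)}.

A module with composition factors V₁, …, V_j, listed from the top, is annihilated by the product 𝔪₁⋯𝔪_j of their annihilators. If its order is at most 2^t, induction gives log|ℤF/𝔪₁⋯𝔪_j| = 2^{O(t)}.

The acting groups are solvable and have order at most 2^{t²} ≤ n. By Lemma 7 and (∗), only 2^{O(t)} sequences of factors occur. Therefore log|Λ₀| ≤ 2^{Ct} for a constant C ≥ 1. Take t = ⌊(log ℓ)/C⌋. □

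**Proposition 9**

1. *In time n^{O(1)} one can list frames with c = O(ℓ/log ℓ) such that every G ∈ 𝒮ₙ is fitted by one of them.*
2. *In time n^{O(log ℓ)} one can list frames such that every G ∈ 𝒢ₙ is fitted by one of them.*

**Proof**

*Proof of 1.* Refine the derived series of G to a chief series. Within each derived factor, merge consecutive chief factors greedily into blocks of order at most 2^t. A chief factor of larger order forms its own block.

Each block is Abelian, and two consecutive blocks in the same derived factor have orders with product greater than 2^t. By (F5), we obtain a normal series (G_i) with at most 2ℓ/t + O(log ℓ) = O(ℓ/log ℓ) blocks.

Let V₁, …, V_j be the blocks of order greater than 2^t. They are simple modules, and the product of their orders is at most n. By Lemma 7 and (∗), we can list n^{O(1)} candidates for this sequence.

For each candidate, let Λ be the image of ℤF in Λ₀ × ∏ End V_i, and let R be the kernel of F → Λ^×. Then log|Λ| ≤ ℓ + ℓ². For the correct candidate, |F : R| ≤ |Λ₀||G| ≤ n². We discard candidates of larger index, and try all e ≤ n and all c up to the stated bound.

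For the correct candidate every block is a Λ-module, so R centralizes every block. Hence the subgroups P ∩ G_i form the required series.

*Proof of 2.* We first guess the preimage S of the solvable radical. The group F/S embeds in the automorphism group of its socle, which is a product of j ≤ ℓ non-Abelian simple groups. By (F7) and the count in (∗), there are n^{O(1)} possible socles, each with at most j!·n² automorphisms. Trying all k-tuples of automorphisms, and keeping those that generate a group of order at most n, gives n^{O(log ℓ)} candidates for S.

Next use Lemma 7 and (∗) to guess all chief factors V_i of G inside the radical. Let Λ be the image of ℤF in ∏ End V_i, and let R be the intersection of S with the kernel of F → Λ^×. For the correct guesses, R contains N. Intersecting the chief series with P gives the required series, of length at most ℓ. □

## 6 Efficient prediction

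We now turn a frame into a homomorphism from R to a large nilpotent group. Whenever the frame fits G, the map R → G will factor through this homomorphism.

### 6.1 Two lemmas on commutators

The first lemma replaces the central series by one in which depths add under commutation. The construction goes back to Kaloujnine and Hall [9].

Let Λ′ be the image of ℤF in Λ × (Λ^{op} ⊗ Λ) under f ↦ (f, f⁻¹ ⊗ f). It depends only on the frame, and log|Λ′| = O(ℓ⁴).

**Lemma 10** *If the frame fits G, there are normal subgroups P = P₁ ≥ … ≥ P_{c+1} = 1 of G such that every P_t/P_{t+1} is a Λ′-module and [P_s, P_t] ≤ P_{s+t}. Here P_t = 1 for t > c.*

**Proof** Put C_i = 1 for i > c, let B_i = C_i/C_{i+1}, and define

P_t = {x ∈ C_{t−1} : [C_i, x] ⊆ C_{i+t} for all i}.

These are normal subgroups of G, with P₁ = P and P_{c+1} = 1. The three subgroups lemma gives [C_i, [P_s, P_t]] ≤ C_{i+s+t}. Also [P_s, P_t] ≤ [C_{s−1}, P_t] ≤ C_{s+t−1}. This proves the commutator inclusion.

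Because the series (C_i) is central, the map g ↦ [g,x] induces a homomorphism B_i → B_{i+t} for each x ∈ P_t, and this homomorphism is additive in x. Together with x ↦ xC_t, these maps give an F-equivariant homomorphism

P_t → B_{t−1} × ∏_i Hom(B_i, B_{i+t})

with kernel P_{t+1}. An element f ∈ F acts on a homomorphism φ by (φf)(b) = φ(bf⁻¹)f. Hence the target is a Λ′-module. □

The second lemma is a weighted, modular form of the Magnus embedding [21]. Let Φ be a free group on finitely many letters, each with a weight in {1, …, c}. Put Q = e(c!)^{c−1}.

Let 𝔄 be the free associative ring over ℤ/Q with one variable X_x for each letter x, modulo all monomials of total weight greater than c. Let U be the group of elements of 𝔄 with constant term 1. Define μ : Φ → U by μ(x) = 1 + X_x.

**Lemma 11** *Let P and (P_t) be as in Lemma 10. If a homomorphism π : Φ → P sends every letter of weight t into P_t, then ker μ ≤ ker π.*

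**Proof** Let μ(x) = 1. Write x as a product of powers b^{m_b} of basic commutators, modulo the term γ_{c+1}(Φ) of the lower central series. Both μ and π kill this term.

Give each commutator the total weight of its letters. If b has weight u, then μ(b) = 1 + [b] + (terms of weight greater than u), where [b] is the corresponding Lie monomial. These Lie monomials are part of a ℤ-basis of the free associative ring [21].

Put Q_u = e(c!)^{c−u}. We show by induction on u ≤ c that Q_u divides m_b whenever b has weight u. If b has smaller weight, then c!·Q_u divides m_b. For 1 ≤ i ≤ c, the binomial coefficient

binom(m_b, i) = (m_b/i) · binom(m_b − 1, i − 1)

is then divisible by Q_u, so μ(b)^{m_b} ≡ 1 modulo Q_u. Consequently, the part of μ(x) of weight u is congruent to ∑ m_b[b], summed over the commutators of weight u. This part vanishes, so Q_u divides each of these exponents.

Thus e divides m_b for every b of weight at most c. Commutators of larger weight map into P_{c+1} = 1. Hence π(x) = 1. □

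### 6.2 A computable cover

Applying μ directly to a free basis of R would be too expensive, since R can have rank polynomial in n. We use instead an alphabet that has only ℓ^{O(t)} letters of weight t.

**Proposition 12** *Given a frame, one can construct in time n^{O(1)}ℓ^{O(c)} a finite group U with log|U| ≤ ℓ^{O(c)} and a homomorphism ψ : R → U such that ker ψ ≤ N whenever the frame fits F/N. Evaluating ψ and testing subgroup membership in U take time polynomial in n, ℓ^c and the input length.*

**Proof** The construction uses only the frame. A fitted group G, with the series of Lemma 10, enters only in the proof of correctness.

*Step 1: few relators.* Compute a Schreier transversal of R consisting of positive words, and the corresponding free basis y₁, …, y_J of R. By (F3) and (F6), we can find ρ₁, …, ρ_s ∈ R, with s = O(ℓ²), that generate R/[R,R]R^e as a module over (ℤ/e)[F/R].

Linear algebra and Schreier rewriting then give identities in R of the form

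y_j = u_j · v_j(y₁, …, y_J).  (1)

Here u_j is a product of conjugates ρ_i^f with f in the transversal, and every variable has exponent sum divisible by e in the word v_j. All these expressions have length n^{O(1)}.

*Step 2: a weighted alphabet.* Choose a spanning set T of Λ′ with 1 ∈ T and |T| = O(ℓ⁴), and fix an order on T. For g ∈ T and a ∈ A, write ga = ∑_{h∈T} m(g,a,h)h in Λ′, and then reduce the coefficients modulo e. By Lemma 10, every x ∈ P_t satisfies

x^{ga} ≡ ∏_{h∈T} (x^h)^{m(g,a,h)}  (mod P_{t+1}).  (2)

A *name* of weight t is an index i ≤ s followed by t − 1 pairs from T × A. We write ξ·(g,a) for the name ξ extended by one pair. The letters of Φ are the symbols ⟨ξ,g⟩, where ξ is a name of weight at most c and g ∈ T. A letter has the weight of its name.

There are at most b^t letters of weight t, where b = sk|T| = ℓ^{O(1)}. Hence there are at most (2b)^u monomials of weight u, and log|U| ≤ ℓ^{O(c)}.

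Assign values in P to names by setting ν(i) = ρ_i and

ν(ξ·(g,a)) = ν(ξ)^{ga} · ( ∏_h (ν(ξ)^h)^{m(g,a,h)} )⁻¹.

By (2), a name of weight t has its value in P_t. Define π : Φ → P by π⟨ξ,g⟩ = ν(ξ)^g. Lemma 11 gives a homomorphism π̄ : μ(Φ) → P with π̄μ = π. We call z ∈ μ(Φ) a *lift* of r ∈ R if π̄(z) is the image of r in G. For example, μ⟨i,1⟩ is a lift of ρ_i.

*Step 3: lifting conjugates.* For a ∈ A, define an endomorphism of Φ by

θ_a⟨ξ,g⟩ = ⟨ξ·(g,a), 1⟩ · ∏_h ⟨ξ,h⟩^{m(g,a,h)}.

The first factor is omitted when ξ has weight c, in which case its value is trivial. By the definition of ν, we have π(θ_a x) = π(x)^a for all x ∈ Φ.

The substitution θ_a does not decrease weights. It therefore induces a computable ring endomorphism of 𝔄 that is compatible with μ. Applying these endomorphisms to μ⟨i,1⟩ along a positive word f gives a lift of ρ_i^f. Multiplying such lifts gives a lift û_j of each u_j.

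*Step 4: lifting the basis.* We solve (1) by iteration in U. Put

z_j^{(0)} = 1,  z_j^{(r+1)} = û_j · v_j(z₁^{(r)}, …, z_J^{(r)}).

We claim that π̄(z_j^{(r)}) ≡ y_j modulo P_{r+1}. This is clear for r = 0.

Suppose that π̄(z_j^{(r)}) = y_jδ_j with δ_j ∈ P_{r+1} for all j. Modulo P_{r+2}, the elements δ_j are central in P. They therefore change the value of each v_j only by their powers to the exponent sums of v_j. These exponents are divisible by e, so the value is unchanged modulo P_{r+2}. Equation (1) now gives the claim for r + 1.

Define ψ on the free basis by ψ(y_j) = z_j^{(c)}. Then π̄ψ is the natural map R → G, so ker ψ ≤ N.

To evaluate ψ, rewrite the argument in the y_j and multiply. For membership tests, order the nonconstant monomials by weight. Requiring the first i coefficients to vanish defines a chain of subgroups of U with factors ℤ/Q. All prime divisors of Q are at most n, so this chain refines to one with indices at most n, and (F6) applies. □

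### 6.3 The predictor

It remains to run the closure algorithm for all listed frames at once.

**Theorem 13** *Fix the number of actions.*

1. *There is a deterministic predictor for 𝒮ₙ that makes n^{O(1)} mistakes. Its time per trial is polynomial in n and the length of the longest word seen.*
2. *There is a deterministic predictor for 𝒢ₙ that makes n^{O(log log n)} mistakes. Its time per trial is polynomial in n^{log log n} and the length of the longest word seen.*

*On targets in their respective classes, neither predictor ever outputs 1 for a word with label 0.*

**Proof** List the frames by Proposition 9, and apply Proposition 12 to each. For every frame, maintain a subgroup U₀ ≤ U and at most one stored word for each coset of R. Initially U₀ is trivial and no words are stored.

A frame *accepts* w if a word b is stored for the coset wR and ψ(b⁻¹w) ∈ U₀. The predictor outputs 1 exactly when all frames accept.

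When a word w turns out to have label 1, update every frame that did not accept it. If no word is stored for wR, store w. Otherwise add ψ(b⁻¹w) to the generators of U₀.

Consider a frame that fits the target F/N. All its stored words lie in N, so U₀ ≤ ψ(R ∩ N). If it accepts w, then b⁻¹w ∈ (R ∩ N) ker ψ ≤ N, and hence w ∈ N. The output 1 is therefore always correct.

Each mistake thus updates at least one frame. An update either stores a word for a new coset or at least doubles U₀. Every frame, fitting or not, is therefore updated at most n² + log|U| times. In case 1 there are n^{O(1)} frames and ℓ^{O(c)} = n^{O(1)}. In case 2 both quantities are n^{O(log ℓ)}. The bounds on mistakes and time follow. □

By the conversion from on-line to batch learning [19], the word problems of the groups in 𝒮ₙ are also PAC learnable in polynomial time under every distribution on words, with hypotheses that need not belong to 𝒢ₙ.

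## 7 Conclusions

Group structure helps an agent even when it can neither experiment nor recognize any state but the first. For a fixed number k ≥ 2 of actions, Θ(log² n) mistakes are necessary and sufficient. For solvable groups, prediction is possible in polynomial time, although under ETH finding a consistent group of the target size is not.

Two questions remain open. The first is whether all finite groups can be predicted in polynomial time. Section 6 does not use solvability, so it would suffice to extend Proposition 9(1). The second concerns the gap between our two upper bounds: the efficient predictor is only shown to make polynomially many mistakes. We do not know whether polynomial time can be combined with a polylogarithmic number of mistakes, even for 2-groups.
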